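# Strong convergence of the general inertial Mann–Halpern algorithm with non-vanishing, slowly varying inertia for Lipschitz pseudo-contractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general inertial Mann–Halpern algorithm in a real Hilbert space for an $L$-Lipschitz $k$-demicontractive mapping $S$ with $I-S$ demiclosed at zero, where $L>1$ and $0\le k<(L+1)/(L-1)$. This class contains the Lipschitz pseudo-contractions that have a fixed point. The two inertial parameters and the relaxation parameter are bounded and slowly varying, and the relaxation parameter stays away from zero. If the cluster points of the parameters satisfy three explicit strict inequalities, the iterates converge strongly to the fixed point nearest to the anchor, for all weights with $\gamma_n\to0$ and $\sum\gamma_n=\infty$. No condition is imposed on the iterates. For $k\ge1$, the inequalities are also necessary for convergence for all such mappings and weights. For constant parameters, we determine the exact region for every $k$. Under the strict inequalities, we also prove weak convergence of the algorithm without anchor.

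**Keywords:** Mann algorithm; Halpern algorithm; Inertia; Pseudo-contractive mapping; Demicontractive mapping; Strong convergence

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $D\subset\mathcal H$ is nonempty, closed and convex, and $k\ge0$. We call $S:D\to\mathcal H$ *$k$-pseudo-contractive* if

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\tag{1}$$

for all $x,y\in D$. The cases $k=0$, $k<1$ and $k=1$ give the nonexpansive, strictly pseudo-contractive and pseudo-contractive mappings. We also allow $k>1$. If the fixed point set $\operatorname{Fix}(S)$ is nonempty and (1) holds for $x\in D$ and $y\in\operatorname{Fix}(S)$, then $S$ is *$k$-demicontractive*.

Maingé [15] added an inertial step to the Mann algorithm [17]. Dong, Cho and Rassias [9] then used two different inertial steps:

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=x_n+\phi_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\psi_n)y_n+\psi_nSz_n.\end{cases}\tag{2}$$

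Cortild and Peypouquet [8] proved weak convergence of (2) for quasi-nonexpansive mappings under demiclosedness, a monotonicity condition and an inequality on the parameters. They tested the sharpness of that inequality numerically.

To obtain strong convergence, Gebregiorgis and Kumam [10] added the anchor of Halpern [11] (see [25] for one inertial parameter):

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=x_n+\phi_n(x_n-x_{n-1}),\\ w_n=(1-\psi_n)y_n+\psi_nSz_n,\\ x_{n+1}=\gamma_nv+(1-\gamma_n)w_n.\end{cases}\tag{3}$$

Their main theorem states that $x_n\to P_{\operatorname{Fix}(S)}v$ if $S$ is nonexpansive with a fixed point, $\theta_n,\phi_n\in[0,1)$, and:

(H1) $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;

(H2) $(\theta_n+\phi_n)\|x_n-x_{n-1}\|/\gamma_n\to0$;

(H3) $0<\inf_n\psi_n\le\sup_n\psi_n<1$.

Condition (H2) involves the iterates, and it makes the inertial terms negligible in comparison with $\gamma_n$. For monotone variational inequalities, an anchored method avoiding such a condition, with one inertial parameter below $1/3$, appears in [23].

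For Lipschitz pseudo-contractions, the Mann algorithm can fail [7]. The classical remedies use two evaluations per step [13] or vanishing steps [5]. The reflected step of Malitsky [16], applied to pseudo-contractions by Moudafi [18], gives weak convergence with one evaluation. Recent work on its step size and extrapolation coefficient includes [19, 22]. Anchored methods with one evaluation per step have been analysed for particular weights of order $1/n$ [6, 24, 26, 27]. The case $k>1$ corresponds to cohypomonotone and weak Minty problems, for which see [1, 28].

We remove (H2) and show that the two inertial steps then allow (3) to treat a much larger class of mappings. For Lipschitz demicontractive $S$ with $I-S$ demiclosed at zero, and for bounded, slowly varying parameters with $\inf\psi_n>0$, we prove the following.

* Algorithm (3) converges strongly for all weights satisfying (H1) if the cluster points of the parameters lie in an explicit region (Theorem 1). This contains the main theorem of [10].
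* For $k\ge1$, this condition characterizes the parameter sequences that work for all such mappings and weights. For constant parameters, we obtain a characterization for every $k$, boundary included (Theorem 2).

For example, let $\theta_n=0$ and $\phi_n=1$, and let $\psi_n$ be slowly varying with $\inf\psi_n>0$. For $L>1$, algorithm (3) converges for all $L$-Lipschitz pseudo-contractions of $\mathcal H$ with a fixed point, in every $\mathcal H$ and for all weights satisfying (H1), if and only if

$$\limsup_n\psi_n<\frac1{1+\sqrt{1+3L^2}}.$$

Our Lyapunov function comes from the frequency-domain method of control theory, which has been applied to first-order algorithms in [2, 14]. We represent a pair of vectors by a complex number as in [20], and we handle variable inertia with an auxiliary sequence of Attouch and Cabot [3].

Section 2 defines the parameter region and proves the lemmas. Section 3 treats algorithm (3), Section 4 treats algorithm (2), and Section 5 concludes.

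## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_D$ for the metric projection onto $D$. The letter $C$ denotes positive constants that are independent of $n$ and may change from line to line.

Fix $k\ge0$ and $L>1$. Let $\mathcal S(k,L)$ be the class of $L$-Lipschitz $k$-demicontractive mappings $S:\mathcal H\to\mathcal H$ such that $I-S$ is *demiclosed at zero*. This means that $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$. Put

$$r(u,a)=2\langle a,u\rangle-(1-k)\|a\|^2,\qquad G(u,a)=\|u-a\|^2-L^2\|u\|^2 .$$

With $A=I-S$, inequality (1) reads $r(x-y,Ax-Ay)\ge0$. The Lipschitz condition reads $G(x-y,Ax-Ay)\le0$.

For $p=(\theta,\phi,\psi)$ in $\Pi=[0,\infty)^2\times(0,1]$, set

$$\beta=(1-\psi)\theta,\qquad\Omega=\beta+\psi\phi,\qquad\kappa=(1-k)/\psi,$$

and

$$\begin{aligned}f(s)&=\kappa(1-\Omega)^2+2\phi(1-\Omega)-1-\Omega+(\kappa\Omega-\phi)s,\\ g(s)&=\beta s^2+\big[(1-\beta)^2-\psi(1+\beta)-L^2\psi^2\phi(1+\phi)\big]s-(L^2-1)\psi^2.\end{aligned}\tag{4}$$

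Since $g$ is convex and $g(0)<0$, the set $\{s\in[0,4]:g(s)\le0\}$ is an interval $[0,s_*]$ with $s_*>0$. Define

$$\begin{aligned}\mathcal R&=\{p\in\Pi:\ \Omega<1,\ f(0)\ge0,\ f(s_*)>0\},\\ \mathcal R_+&=\{p\in\Pi:\ \Omega<1,\ f(0)>0,\ f(s_*)>0\}.\end{aligned}\tag{5}$$

The set $\mathcal R_+$ is open in $\Pi$, because it is also described by $\Omega<1$ and $\max\{f,g\}>0$ on $[0,4]$. If $k\ge1$, then $f$ is nonincreasing, so $\mathcal R=\mathcal R_+$.

We use the following conditions on $p_n=(\theta_n,\phi_n,\psi_n)\in\Pi$:

(C1) $\{p_n\}$ is bounded and $\inf_n\psi_n>0$;

(C2) $\theta_{n+1}-\theta_n\to0$, $\ \phi_{n+1}-\phi_n\to0$ and $(\theta_n+\phi_n)(\psi_{n+1}-\psi_n)\to0$;

(C3) every cluster point of $\{p_n\}$ lies in $\mathcal R_+$.

**Lemma 1** ([12]; see [10, Lemma 4]). *Let $s_n,\nu_n\ge0$ and $\tau_n\in(0,1)$ satisfy*

$$s_{n+1}\le(1-\tau_n)s_n+\tau_n\varrho_n,\qquad s_{n+1}\le s_n-\nu_n+\varphi_n,$$

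*where $\sum\tau_n=\infty$ and $\varphi_n\to0$. If $\limsup_j\varrho_{n_j}\le0$ for every subsequence with $\nu_{n_j}\to0$, then $s_n\to0$.*

**Lemma 2** (Opial; see [4]). *Let $F\subset\mathcal H$ be nonempty. If $\|x_n-q\|$ converges for each $q\in F$ and all weak sequential cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

**Lemma 3.** *Let $k<(L+1)/(L-1)$.*

1. *If $S\in\mathcal S(k,L)$, then $\operatorname{Fix}(S)$ is closed and convex.*
2. *Let $S:D\to\mathcal H$ be $L$-Lipschitz and $k$-pseudo-contractive with a fixed point. Suppose that $S(D)\subset D$ or $k=0$. Then $SP_D\in\mathcal S(k,L)$ and $\operatorname{Fix}(SP_D)=\operatorname{Fix}(S)$.*

*Proof.* For an $L$-Lipschitz $T:\mathcal H\to\mathcal H$, consider the closed convex set

$$Z(T)=\{z:\ r(x-z,x-Tx)\ge0\text{ for all }x\in\mathcal H\}.$$

Choose $\xi$ with $\max\{0,(k-1)/2\}<\xi<1/(L-1)$. For each $z$, the mapping $x\mapsto(z+\xi Tx)/(1+\xi)$ is a contraction. Hence $x+\xi(x-Tx)=z$ has a solution $x$. If $z\in Z(T)$, this solution satisfies $(k-1-2\xi)\|x-Tx\|^2\ge0$, so $z=x=Tx$. Thus $Z(T)\subset\operatorname{Fix}(T)$. Demicontractivity is the reverse inclusion, which proves part 1.

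For part 2, let $T=SP_D$, and let $Z_0$ be the set of $z\in D$ with $r(y-z,y-Sy)\ge0$ for all $y\in D$. Take $z\in Z_0$ and $x\in\mathcal H$, and put $y=P_Dx$ and $\nu=x-y$. The projection inequality gives

$$r(x-z,x-Tx)=r(y-z,y-Sy)+2\langle\nu,y-z\rangle+2k\langle\nu,y-Sy\rangle+(1+k)\|\nu\|^2\ge\|\nu\|^2.\tag{6}$$

Therefore $\operatorname{Fix}(S)\subset Z_0\subset Z(T)\cap D\subset\operatorname{Fix}(S)$.

Now let $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$. Inequality (6), with $z$ a fixed point of $S$, shows that $x_n-P_Dx_n\to0$. Hence $y_n=P_Dx_n\rightharpoonup x\in D$ and $Ay_n\to0$. Passing to the limit in $r(y-y_n,Ay-Ay_n)\ge0$ gives $x\in Z_0=\operatorname{Fix}(S)$. This proves demiclosedness. Applied to constant sequences, it also gives $\operatorname{Fix}(T)=\operatorname{Fix}(S)\subset Z(T)$, so $T$ is $k$-demicontractive. ∎

We regard $\mathbb C$ as a real Hilbert space. For $\lambda\ne0$, the mapping $x\mapsto(1-\lambda)x$ is $L$-Lipschitz and $k$-pseudo-contractive exactly when $\lambda$ belongs to

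$$\Sigma=\{\lambda\in\mathbb C\setminus\{0\}:\ 2\operatorname{Re}\lambda\ge(1-k)|\lambda|^2,\ |1-\lambda|\le L\}.$$

For this mapping and constant parameters, (2) is a linear recurrence with characteristic polynomial

$$\chi_\lambda(\zeta)=W+\psi\lambda U,\qquad W=(\zeta-1)(\zeta-\Omega),\quad U=(1+\phi)\zeta-\phi .$$

**Lemma 4.**

1. *A point $p\in\Pi$ lies in $\mathcal R$ if and only if, for every $\lambda\in\Sigma$, both roots of $\chi_\lambda$ lie in the open unit disc.*
2. *Each of $\mathcal R$ and $\mathcal R_+$ is nonempty if and only if $k<(L+1)/(L-1)$.*

*Proof.* Let $|\zeta|=1$ and $s=|\zeta-1|^2\in[0,4]$. Then

$$|\zeta-\Omega|^2=(1-\Omega)^2+\Omega s,\qquad|U|^2=1+\phi(1+\phi)s,$$

$$(\zeta-1)\overline U=1-\bar\zeta+\phi s,\qquad W+\psi U=\zeta^2-(1+\beta-\psi)\zeta+\beta .$$

These identities give

$$\kappa|W|^2+2\operatorname{Re}(W\overline U)=sf(s),\qquad|W+\psi U|^2-L^2\psi^2|U|^2=g(s).\tag{7}$$

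If $\chi_\lambda(\zeta)=0$, then (7) becomes

$$sf(s)=\psi|U|^2\big((1-k)|\lambda|^2-2\operatorname{Re}\lambda\big),\qquad g(s)=\psi^2|U|^2\big(|1-\lambda|^2-L^2\big).\tag{8}$$

Let $p\in\mathcal R$ and $\lambda\in\Sigma$. We have $\chi_\lambda(1)=\psi\lambda\ne0$. Since $f>0$ on $(0,s_*]$, (8) excludes all other roots on the unit circle.

The map $\lambda\mapsto1/\lambda$ sends $\Sigma$ onto the half-plane $\operatorname{Re}w\ge(1-k)/2$ with the open disc $|w-1|>L|w|$ removed. This disc is centred on the real axis. From any point of the image we can therefore move vertically away from the real axis and then around the disc, so $\Sigma$ is connected. Hence the number of roots in the unit disc is constant on $\Sigma$. Small $\lambda>0$ belong to $\Sigma$, and for them the roots are $\Omega+O(\lambda)$ and $1-\psi\lambda/(1-\Omega)+O(\lambda^2)$. Thus this number is two.

Conversely, let $p\notin\mathcal R$. If $\Omega>1$, a small $\lambda>0$ gives a root outside the unit disc. If $\Omega\le1$, then $f(s)\le0$ for some $s\in(0,s_*]$; note that $f(0)=-2$ when $\Omega=1$. Choose $\zeta$ on the unit circle with $|\zeta-1|^2=s$, and put $\lambda=-W/(\psi U)\neq0$. Then $\chi_\lambda(\zeta)=0$, and $\lambda\in\Sigma$ by (8). This proves part 1.

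If $k\ge(L+1)/(L-1)$, then $\lambda=1-L\in\Sigma$ and $\chi_\lambda(1)<0$. So $\chi_\lambda$ has a real root greater than one, and $\mathcal R=\emptyset$. Otherwise, choose $\tau>0$ with $(k-1)/(k+1)<\tau<1/L$, and take $p=(0,\tau/\psi,\psi)$. Then $\Omega=\tau$ and

$$\begin{aligned}\psi f(s)&=(1-\tau)\big((k+1)\tau-(k-1)\big)-\psi(1+\tau)-k\tau s,\\ g(s)&=\big(1-\psi-L^2\tau(\tau+\psi)\big)s-(L^2-1)\psi^2 .\end{aligned}$$

As $\psi\to0$ we have $s_*\to0$, so $p\in\mathcal R_+$ for small $\psi$. ∎

We identify a real quadratic form with the form on vectors of $\mathcal H$ obtained by replacing products with inner products. Positive semidefiniteness is preserved. For $\Omega<1$, put

$$\alpha=\frac\Omega{1-\Omega},\quad b=\alpha-\phi,\quad\eta=\frac\psi{1-\Omega},\quad\Phi_p(d,a)=\eta(1-k-\eta)\|a\|^2+2b\eta\langle a,d\rangle .$$

In the variables $u=z_n-q$, $d=x_n-x_{n-1}$ and $a=Az_n$, one step of (2) with constant parameters is

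$$d'=\Omega d-\psi a,\qquad u'=u+(1+\phi)d'-\phi d.\tag{9}$$

It satisfies $u'+bd'=u+bd-\eta a$. Expanding the square gives

$$\|u+bd-\eta a\|^2=\|u+bd\|^2-\eta\,r(u,a)-\Phi_p(d,a).\tag{10}$$

Identity (10) remains true for arbitrary real $b$ and $\eta$, if the same values are used in $\Phi_p$.

**Lemma 5.** *Let $K\subset\mathcal R_+$ be compact and $K_0=\{p\in K:\theta=\phi=0\}$. There are $\varepsilon>0$, numbers $\mu_p\ge0$ and quadratic forms $Q_p$ in two variables, continuous in $p\in K$ and constant on $K_0$, with the following properties. For all $d,a,a'\in\mathcal H$ and $d'=\Omega d-\psi a$,*

$$Q_p(d',a')\le Q_p(d,a)+\Phi_p(d,a)+\mu_pG\big((1+\phi)d'-\phi d,\,a'-a\big)-\varepsilon(\|d\|^2+\|a\|^2).\tag{11}$$

*Moreover, whenever $r(u,a)\ge0\ge G(u,a)$,*

$$\|u+bd\|^2+Q_p(d,a)\ge\varepsilon(\|u\|^2+\|d\|^2+\|a\|^2).\tag{12}$$

*Proof.* **Step 1: a single parameter.** Fix $p\in K$. We first find $m\ge0$ with $f+mg>0$ on $[0,4]$. If $f>0$ on $[0,4]$, take $m=0$. Otherwise the slope $f'$ is negative, $s_*<4$, $g(s_*)=0$ and $g'(s_*)>0$. For $m=-f'/g'(s_*)$, convexity of $g$ gives $f+mg\ge f(s_*)>0$.

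Put $\mu=m\psi^2/(1-\Omega)$ and

$$T=\Phi_p(d,a)+\mu G\big((1+\phi)d'-\phi d,\,a'-a\big).$$

With $d''=\Omega d'-\psi a'$, the change of variables $(d,a,a')\mapsto(d,d',d'')$ is invertible. Evaluate $T$ at $(d,d',d'')=(1,\zeta,\zeta^2)$ with $|\zeta|=1$. Then $a=-(\zeta-\Omega)/\psi$ and $a'=\zeta a$. By (7), the value of $G$ is $g(s)/\psi^2$. Also

$$(1-\Omega)\Phi_p=(\kappa-1-\alpha)\big((1-\Omega)^2+\Omega s\big)-2b(1-\Omega-s/2)=f(s).$$

So $T(1,\zeta,\zeta^2)=(f+mg)(s)/(1-\Omega)>0$.

By the Fejér–Riesz theorem, a nonnegative cosine polynomial of degree at most two is the squared modulus of a real polynomial of degree at most two. Hence, for some $\delta>0$ and real $c_j$,

$$T(1,\zeta,\zeta^2)-3\delta=|c_0+c_1\zeta+c_2\zeta^2|^2 .$$

The form

$$M=T-\delta(\|d\|^2+\|d'\|^2+\|d''\|^2)-\|c_0d+c_1d'+c_2d''\|^2$$

thus vanishes at every $(1,\zeta,\zeta^2)$. Its symmetric matrix therefore satisfies

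$$M_{02}=0,\qquad M_{01}+M_{12}=0,\qquad M_{00}+M_{11}+M_{22}=0.$$

Consequently $M=\widetilde Q(d',d'')-\widetilde Q(d,d')$, where

$$\widetilde Q(x,y)=-M_{00}\|x\|^2-2M_{01}\langle x,y\rangle+M_{22}\|y\|^2.$$

Set $Q(d,a)=\widetilde Q(d,\Omega d-\psi a)$. Then $T+Q(d,a)-Q(d',a')$ is positive definite in $(d,a,a')$. We call a pair $(Q,\mu)$ with $\mu\ge0$ and this property *suitable for $p$*.

**Step 2: dependence on $p$.** The pairs suitable for $p$ form a convex set, and each remains suitable near $p$. On $K_0$ we have $d'=-\psi a$ and $\Phi_p=\psi^2f(0)\|a\|^2$. Hence, for small $\tau>0$, the single pair $Q=\tau(\|d\|^2-\|a\|^2)$, $\mu=0$ is suitable on a neighbourhood of $K_0$.

Cover the rest of $K$ by finitely many open sets disjoint from $K_0$, each with one suitable pair. A partition of unity gives a continuous family of suitable pairs that is constant on $K_0$. Compactness now gives (11).

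**Step 3: positivity.** Denote the left side of (12) by $E(u,d,a)$, and let $r(u,a)\ge0\ge G(u,a)$. Embed the span of $u,a,d$ isometrically in $\mathbb C^2$ so that $u,a\in\mathbb C\times\{0\}$. Then $a=\lambda u$ for some $\lambda\in\Sigma\cup\{0\}$; note that $u=0$ forces $a=0$.

Starting from $(u_0,d_0)=(u,d)$, iterate (9) with $a_j=\lambda u_j$. At each step, $r(u_j,a_j)\ge0$ and $G(u_{j+1}-u_j,a_{j+1}-a_j)\le0$. By (10) and (11),

$$E(u_{j+1},d_{j+1},a_{j+1})\le E(u_j,d_j,a_j)-\varepsilon(\|d_j\|^2+\|a_j\|^2).$$

We have $d_j\to0$ and $a_j\to0$. For $\lambda\neq0$ this follows from Lemma 4, and for $\lambda=0$ from $d_j=\Omega^jd$. Hence $\liminf_jE(u_j,d_j,a_j)\ge0$, and so

$$E(u,d,a)\ge\varepsilon(\|d\|^2+\|a\|^2).$$

Finally, $\|u\|^2\le2E(u,d,a)+C(\|d\|^2+\|a\|^2)$ uniformly on $K$. Decreasing $\varepsilon$ gives (12). ∎

From now on we write $d_n=x_n-x_{n-1}$, $z_n=x_n+\phi_nd_n$, $a_n=Az_n$ and $\Omega_n=\Omega(p_n)$. In (3) we then have $w_n=x_n+\Omega_nd_n-\psi_na_n$.

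**Lemma 6.** *Let $S\in\mathcal S(k,L)$ and $q\in\operatorname{Fix}(S)$, and assume* (C1)–(C3). *Suppose that, for some vectors $e_n$,*

$$d_{n+1}=\Omega_nd_n-\psi_na_n+e_n.\tag{13}$$

*Put $u_n=z_n-q$ and $\Delta_n=(\|d_n\|^2+\|a_n\|^2)^{1/2}$. There are constants $c,C>0$ and numbers $E_n\in\mathbb R$, $\sigma_n\in[2,C]$ such that, for all large $n$,*

$$E_n\ge c(\|u_n\|^2+\Delta_n^2),\qquad\big|E_n-\|u_n\|^2\big|\le C\Delta_n(\|u_n\|+\Delta_n),\tag{14}$$

$$E_{n+1}\le E_n-c\Delta_n^2+\sigma_n\langle u_n,e_n\rangle+C\|e_n\|^2.\tag{15}$$

*Proof.* After discarding finitely many terms, all $p_n$ lie in a compact set $K\subset\mathcal R_+$. Take $Q_p$ and $\mu_p$ from Lemma 5.

By (C2), any cluster point $(p,p')$ of $(p_n,p_{n+1})$ satisfies $p=p'$ or $p,p'\in K_0$. Both $Q_p$ and $\Omega$ are continuous on $K$ and constant on $K_0$. Hence

$$Q_{p_{n+1}}-Q_{p_n}\to0,\qquad\Omega_{n+1}-\Omega_n\to0 .$$

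Following [3], put $\alpha_n=\sum_{j\ge n}\Omega_n\Omega_{n+1}\cdots\Omega_j$, so that $\alpha_n=\Omega_n(1+\alpha_{n+1})$. Since $\sup\Omega_n<1$, dominated convergence gives $\alpha_n-\Omega_n/(1-\Omega_n)\to0$. Thus

$$b_n:=\alpha_n-\phi_n=b(p_n)+o(1),\qquad\eta_n:=(1+\alpha_{n+1})\psi_n=\eta(p_n)+o(1).$$

Define

$$t_n=u_n+b_nd_n=x_n-q+\alpha_nd_n,\qquad E_n=\|t_n\|^2+Q_{p_n}(d_n,a_n),\qquad\sigma_n=2(1+\alpha_{n+1}).$$

We have $r(u_n,a_n)\ge0\ge G(u_n,a_n)$, so (12) gives the first inequality in (14) for large $n$. The second follows by expanding $\|t_n\|^2$.

By (13),

$$t_{n+1}=x_n-q+(1+\alpha_{n+1})d_{n+1}=t_n-\eta_na_n+(1+\alpha_{n+1})e_n.$$

Using (10) with $b_n$ and $\eta_n$, and the bound $\|t_n-\eta_na_n-u_n\|\le C\Delta_n$, we obtain

$$\|t_{n+1}\|^2\le\|t_n\|^2-\Phi_{p_n}(d_n,a_n)+\sigma_n\langle u_n,e_n\rangle+o(1)\Delta_n^2+C\|e_n\|(\Delta_n+\|e_n\|).\tag{16}$$

Next apply (11) at $p_n$ to $(d_n,a_n,a_{n+1})$. Here $d'=d_{n+1}-e_n$, and

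$$z_{n+1}-z_n=\big[(1+\phi_n)d'-\phi_nd_n\big]+(1+\phi_n)e_n+(\phi_{n+1}-\phi_n)d_{n+1}.$$

Since $A$ is Lipschitz, the vectors $d_{n+1}$, $z_{n+1}-z_n$ and $a_{n+1}$ have norm at most $C(\Delta_n+\|e_n\|)$. Moreover, $G(z_{n+1}-z_n,a_{n+1}-a_n)\le0$. Therefore

$$Q_{p_{n+1}}(d_{n+1},a_{n+1})\le Q_{p_n}(d_n,a_n)+\Phi_{p_n}(d_n,a_n)-(\varepsilon-o(1))\Delta_n^2+C\|e_n\|(\Delta_n+\|e_n\|).\tag{17}$$

Adding (16) and (17), and applying Young's inequality to $\|e_n\|\Delta_n$, gives (15). ∎

## 3 General inertial Mann–Halpern algorithm for Lipschitz demicontractive mappings

We begin with the convergence theorem. It allows a variable anchor, which accounts for errors of size $o(\gamma_n)$.

**Theorem 1.** *Let $S\in\mathcal S(k,L)$, and assume* (H1) *and* (C1)–(C3). *For arbitrary $v,x_{-1},x_0\in\mathcal H$, the sequence defined by* (3) *converges strongly to $q=P_{\operatorname{Fix}(S)}v$. The same holds if $v$ is replaced at step $n$ by $v_n$, where $v_n\to v$.*

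*Proof.* By (C1), (C3) and Lemma 4, we have $k<(L+1)/(L-1)$. So $q$ is well defined by Lemma 3. Equation (13) holds with

$$e_n=\gamma_n(v_n-w_n)=\gamma_n\big(v_n-q-u_n-(w_n-z_n)\big),$$

and $\|w_n-z_n\|\le C\Delta_n$. Hence

$$\langle u_n,e_n\rangle\le\gamma_n\Big(\langle u_n,v_n-q\rangle-\tfrac34\|u_n\|^2+C\Delta_n^2\Big),\qquad\|e_n\|^2\le C\gamma_n^2(1+\|u_n\|^2+\Delta_n^2).$$

By (14), there is $c_1>0$ with $c_1E_n\le\frac12(\|u_n\|^2+\Delta_n^2)$. Insert these estimates into (15) and use $\gamma_n\to0$. For large $n$, we get

$$E_{n+1}\le(1-\tau_n)E_n-\tfrac c2\Delta_n^2+\tau_n\varrho_n,\tag{18}$$

where

$$\tau_n=c_1\sigma_n\gamma_n\in(0,1),\qquad\varrho_n=\frac{\langle u_n,v_n-q\rangle+C\gamma_n}{c_1}.$$

By (14) and Young's inequality, $\varrho_n\le E_n/2+C_1$ for some constant $C_1$. Thus (18) gives $E_{n+1}\le\max\{E_n,2C_1\}$. It follows that $\{E_n\}$, $\{u_n\}$ and $\{\varrho_n\}$ are bounded.

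We apply Lemma 1 with $s_n=E_n$, $\nu_n=c\Delta_n^2/2$ and $\varphi_n=\tau_n\varrho_n$. Clearly $\sum\tau_n=\infty$ and $\varphi_n\to0$. Suppose that $\Delta_{n_j}\to0$. Then $z_{n_j}-Sz_{n_j}\to0$, so every weak cluster point $z$ of $\{z_{n_j}\}$ is a fixed point. Such a point satisfies $\langle z-q,v-q\rangle\le0$, and therefore $\limsup_j\varrho_{n_j}\le0$.

Lemma 1 gives $E_n\to0$. By (14), $x_n-q=u_n-\phi_nd_n\to0$. ∎

**Corollary 1.** *Let $S:D\to D$ be $L$-Lipschitz and $k$-pseudo-contractive with a fixed point. Under* (H1) *and* (C1)–(C3), *algorithm* (3) *with $SP_Dz_n$ in place of $Sz_n$ converges strongly to $P_{\operatorname{Fix}(S)}v$.*

*Proof.* Combine Lemmas 3 and 4 with Theorem 1. ∎

**Remark 1.** Theorem 1 contains [10, Theorem 1]. Let $S:D\to\mathcal H$ be nonexpansive with a fixed point, and assume (H1)–(H3). By Lemma 3, $T=SP_D$ belongs to $\mathcal S(0,2)$ and has the same fixed points as $S$. It agrees with $S$ wherever $S$ is defined. By (H2),

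$$w_n=(1-\psi_n)x_n+\psi_nTx_n+o(\gamma_n).$$

Thus $\{x_n\}$ is generated by the parameters $(0,0,\psi_n)$ with anchors $v_n\to v$. For these parameters, (C2) is automatic. Since $f\equiv1/\psi-1$, conditions (C1) and (C3) follow from (H3).

We now turn to the converse. Call $\{p_n\}$ *admissible* if (3) converges strongly to the fixed point nearest to $v$ for every $\mathcal H$, every $S\in\mathcal S(k,L)$, all $v,x_{-1},x_0$, and all weights satisfying (H1).

**Theorem 2.** *Assume* (C1) *and $p_{n+1}-p_n\to0$.*

1. *Suppose that $\{p_n\}$ has a cluster point outside $\mathcal R$. Then there is a linear, $L$-Lipschitz, $k$-pseudo-contractive $S:\mathbb C\to\mathbb C$ with $\operatorname{Fix}(S)=\{0\}$ and the following property. For $v=1$ and any $x_{-1},x_0$, there are weights satisfying* (H1) *for which $x_n\not\to0$.*
2. *If $k\ge1$, or if $\{p_n\}$ is constant, then $\{p_n\}$ is admissible if and only if all its cluster points lie in $\mathcal R$.*

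*Proof of part 1.* Let $p\notin\mathcal R$ be a cluster point. By Lemma 4, there is $\lambda\in\Sigma$ such that the polynomial $\chi_\lambda$ associated with $p$ has roots $\zeta_1,\zeta_2$ with $|\zeta_1|\ge1$. Take $Sx=(1-\lambda)x$ and $v=1$. Algorithm (3) becomes

$$x_{n+1}-(\zeta_1+\zeta_2)x_n+\zeta_1\zeta_2x_{n-1}=\gamma_n+\omega_n,\tag{19}$$

where

$$|\omega_n|\le C_0(\gamma_n+|p_n-p|)\max\{|x_n|,|x_{n-1}|\}$$

and $C_0$ does not depend on the weights. Fix $\delta>0$ with $(6C_0+2)\delta<1/4$.

Let $\{h_i\}$ solve the homogeneous recurrence with $h_0=0$ and $h_1=1$. Since $h_{i+1}-\zeta_2h_i=\zeta_1^i$, it does not tend to zero. Hence

$$\varepsilon_N:=\Big(\sum_{i=1}^N|h_i|\Big)^{-1}\to0.$$

By considering the positive and negative parts of $\operatorname{Re}h_i$ and $\operatorname{Im}h_i$, we find $F_N\subset\{1,\dots,N\}$ with $\varepsilon_N|\sum_{i\in F_N}h_i|\ge1/4$.

For each $N$ with $\varepsilon_N<1/2$, choose a block $I_N=\{m_N,\dots,m_N+N-1\}$ on which $|p_n-p|\le\varepsilon_N$. Such blocks occur arbitrarily late, because $p$ is a cluster point and $p_{n+1}-p_n\to0$. Choose them in increasing order, so that $\sum1/(n+2)\ge1$ over each gap between consecutive blocks. Outside the blocks, put $\gamma_n=1/(n+2)$.

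Suppose that the weights before $I_N$ have been chosen, and write $m=m_N$. Consider two choices on $I_N$:

* $\gamma_n=\varepsilon_N$ throughout;
* $\gamma_n=2\varepsilon_N$ if $m+N-n\in F_N$, and $\gamma_n=\varepsilon_N$ otherwise.

Denote the two continuations by $x_n$ and $\tilde x_n$. Suppose that both have modulus at most $\delta$ for $m-1\le n\le m+N$. Then $|\omega_n|,|\tilde\omega_n|\le3C_0\varepsilon_N\delta$ on $I_N$. The continuations agree at $m-1$ and $m$, so (19) gives

$$2\delta\ge|\tilde x_{m+N}-x_{m+N}|=\Big|\varepsilon_N\sum_{i\in F_N}h_i+\sum_{i=1}^Nh_i(\tilde\omega_{m+N-i}-\omega_{m+N-i})\Big|\ge\frac14-6C_0\delta .$$

This contradicts the choice of $\delta$. So one of the two choices produces an iterate of modulus greater than $\delta$ in this range, and we adopt that choice. The resulting weights satisfy (H1), and $|x_n|>\delta$ infinitely often.

*Proof of part 2.* Necessity follows from part 1. If $k\ge1$, then $\mathcal R=\mathcal R_+$, and sufficiency follows from Theorem 1. That theorem also covers a constant $p\in\mathcal R_+$. It remains to treat a constant $p\in\mathcal R$ with $f(0)=0$. Put $q=P_{\operatorname{Fix}(S)}v$, which exists by Lemmas 3 and 4.

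The equation $f(0)=0$ means that $\kappa=(1+2b)(1+\alpha)$. The slope of $f$ is then $f'=b(1+2\alpha)$. Since $f(s_*)>0$, we have $f'>0$ and $b>0$. With $d'=\Omega d-\psi a$, we find

$$(1-\Omega)\Phi_p(d,a)=2b\langle(1+\alpha)d'-\alpha d,\,d'-d\rangle=f'\|d'-d\|^2+b(\|d'\|^2-\|d\|^2).\tag{20}$$

Define

$$V_n=(1-\Omega)\|x_n-q+\alpha d_n\|^2+b\|d_n\|^2,$$

which is a positive definite form in $(x_n-q,d_n)$. Equation (13) holds with $e_n=\frac{\gamma_n}{1-\gamma_n}(v-x_{n+1})$. From (10), (20) and the inequality $\|x+y\|^2\le\|x\|^2+2\langle x+y,y\rangle$, we obtain

$$V_{n+1}\le V_n-f'\|d_{n+1}-d_n-e_n\|^2+2\langle x_{n+1}-q+(\alpha+b)d_{n+1},e_n\rangle.\tag{21}$$

Suppose that $\ell=\limsup V_n\in(0,\infty]$. We claim that there is an infinite set $\mathcal N$ of indices along which

$$V_{n+1}\to\ell,\qquad\limsup\frac{V_{n-j}}{V_{n+1}}\le1\ \text{ for each fixed }j\ge0,\qquad\liminf\frac{V_{n+1}-V_n}{\gamma_n}\ge0.\tag{22}$$

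If $\ell=\infty$, take the indices for which $V_{n+1}$ exceeds all earlier values. Let $\ell<\infty$. For each $\delta>0$, there are arbitrarily large $n$ with

$$V_{n+1}>\ell-\delta\quad\text{and}\quad V_{n+1}-V_n>-\delta\gamma_n.$$

Indeed, otherwise $V_{n+1}>\ell-\delta$ would imply $V_n\ge V_{n+1}+\delta\gamma_n$ for all $n$ beyond some $n_0$. Backward induction would give $V_{n_0}\ge\delta\sum_{j=n_0}^n\gamma_j$ for arbitrarily large $n$, contrary to (H1). Letting $\delta\to0$ proves the claim.

All the following limits are taken along $\mathcal N$. Put $M_n=\sqrt{V_{n+1}}$, which is eventually bounded away from zero, and fix $N$. By (22), for large $n$,

$$\|x_j-q\|+\|d_j\|\le CM_n\qquad(n-N\le j\le n+1),$$

with $C$ independent of $N$. In particular, $e_j=o(M_n)$ for $n-N\le j\le n$. Summing (21) over these $j$ and using (22) gives $d_{j+1}-d_j=o(M_n)$ for each of them. Hence

$$x_{n+1}-x_{n+1-N}=Nd_{n+1}+o(M_n),$$

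and $\limsup\|d_{n+1}\|/M_n\le2C/N$. As $N$ is arbitrary, $d_{n+1}$ and $d_n$ are $o(M_n)$. By (13), so is $a_n$. It follows that

$$\frac{\|x_{n+1}-q\|^2}{M_n^2}\to\frac1{1-\Omega},\qquad\limsup\frac{\langle x_{n+1}-q,v-q\rangle}{M_n^2}\le0 .$$

The second assertion is immediate if $\ell=\infty$. If $\ell<\infty$, it follows from $a_n\to0$, $x_{n+1}-z_n\to0$, demiclosedness and the projection inequality.

Now (21) gives

$$\limsup\frac{V_{n+1}-V_n}{\gamma_nM_n^2}\le-\frac2{1-\Omega},$$

which contradicts (22). Therefore $V_n\to0$, and $x_n\to q$. ∎

For one choice of weights, we also obtain a best-iterate rate throughout $\mathcal R_+$. The idea of comparing an anchored method with Halpern's iteration for a resolvent is taken from Yoon and Ryu [27].

**Theorem 3.** *Let $S:\mathcal H\to\mathcal H$ be $L$-Lipschitz and $k$-pseudo-contractive with a fixed point. Take $p_n\equiv p\in\mathcal R_+$ and $\gamma_n=2(1-\Omega)/(n+3)$ in* (3). *Then*

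$$\sum_{n=1}^Nn^2\|z_n-Sz_n\|^2=O(N),\qquad\text{and hence}\qquad\min_{1\le n\le N}\|z_n-Sz_n\|=O(1/N).$$

*Proof.* Put $\rho=(k-1)/2$. By (1), the operator $B$ with graph $\{(y+\rho Ay,Ay):y\in\mathcal H\}$ is monotone. With $\xi$ as in the proof of Lemma 3, $I+(\xi-\rho)B$ is onto. By Minty's theorem [4], $B$ is maximal monotone. So $J=(I+\eta B)^{-1}$ is nonexpansive on $\mathcal H$, and it fixes every $q\in\operatorname{Fix}(S)$.

Fix such a $q$, put $R=\|v-q\|$ and $\tau_n=2/(n+3)$, and define

$$\hat x_0=v,\qquad\hat x_{n+1}=\tau_nv+(1-\tau_n)J\hat x_n .$$

We estimate this sequence as in [21]. By induction $\|\hat x_n-q\|\le R$, so $\|v-J\hat x_n\|\le2R$. The numbers $\delta_n=\|\hat x_{n+1}-\hat x_n\|$ satisfy $\delta_0\le2R/3$ and

$$(n+2)(n+3)\delta_n\le(n+1)(n+2)\delta_{n-1}+4R.$$

Hence $\delta_n\le4R/(n+3)$ and $\|\hat x_n-J\hat x_n\|\le8R/(n+3)$.

By the definition of $B$, there is $\hat z_n$ with $J\hat x_n=\hat z_n+\rho A\hat z_n$ and $\hat x_n-J\hat x_n=\eta A\hat z_n$. Thus $A\hat z_n$ and $\hat x_n-\hat z_n$ are $O(1/n)$. In this proof, put

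$$u_n=z_n-\hat z_n,\qquad\tilde a_n=a_n-A\hat z_n,\qquad\Delta_n^2=\|d_n\|^2+\|\tilde a_n\|^2,$$

$$t_n=x_n+\alpha d_n-\hat x_n=u_n+bd_n+O(1/n),\qquad E_n=\|t_n\|^2+Q_p(d_n,\tilde a_n).$$

We have $r(u_n,\tilde a_n)\ge0\ge G(u_n,\tilde a_n)$. So (12) and Young's inequality give $E_n\ge-Cn^{-2}$.

The two recursions yield

$$t_{n+1}=(1-\tau_n)(t_n-\eta\tilde a_n)+\tau_n\alpha(w_n-x_n),$$

and $\|w_n-x_n\|\le C(\Delta_n+1/n)$. By convexity and (10),

$$\|t_{n+1}\|^2\le(1-\tau_n)\big(\|t_n\|^2-\Phi_p(d_n,\tilde a_n)\big)+C\big(\Delta_n/n+\Delta_n^2/n+n^{-2}\big).$$

By Corollary 1 with $D=\mathcal H$, the iterates are bounded, so $e_n=O(1/n)$ in (13). Apply (11) to $(d_n,\tilde a_n,\tilde a_{n+1})$. The vector $d'$ and the two arguments of $G$ differ by $O(1/n)$ from $d_{n+1}$, $z_{n+1}-z_n$ and $a_{n+1}-a_n$, respectively. All these vectors, and $\tilde a_{n+1}$, are $O(\Delta_n+1/n)$. Therefore

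$$Q_p(d_{n+1},\tilde a_{n+1})\le Q_p(d_n,\tilde a_n)+\Phi_p(d_n,\tilde a_n)-\varepsilon\Delta_n^2+C(\Delta_n/n+n^{-2}).$$

Adding the last two inequalities gives, for large $n$,

$$E_{n+1}\le\frac{n+1}{n+3}E_n-\frac\varepsilon2\Delta_n^2+Cn^{-2}.$$

Multiply by $(n+2)(n+3)$, sum, and use $E_{N+1}\ge-CN^{-2}$. This gives $\sum_{n\le N}n^2\Delta_n^2=O(N)$. The conclusion follows from $\|a_n\|\le\Delta_n+C/n$. ∎

We illustrate the region in two cases.

**Example 1** (nonexpansive mappings). For $k=0$, the slope of $f$ is $\beta/\psi\ge0$. So $\mathcal R_+$ does not depend on $L$, and it is given by

$$\Omega<1,\qquad\psi(1+\Omega)<(1-\Omega)^2+2\psi\phi(1-\Omega).$$

The second inequality is the constant-parameter condition found in [8] for weak convergence of (2). By Theorem 2, it also governs strong convergence of (3), and equality is allowed exactly when $\beta>0$. In particular, constant parameters $\theta=\phi\in(0,1)$ and $\psi$ are admissible if and only if

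$$\psi\le\frac{(1-\theta)^2}{1-\theta+2\theta^2}.$$

For $\psi=1/2$, this is $\theta\le1/3$.

**Example 2** (pseudo-contractions). Let $k=1$. If $\theta=\phi$, then $f(0)=-(1-\theta+2\theta^2)<0$. Thus no sequence as in Theorem 2 with $\theta_n=\phi_n$ is admissible, and two different inertial parameters are essential.

If $2\phi(1-\theta)>1+\theta$, then $(\theta,\phi,\psi)\in\mathcal R$ for all small $\psi$. Indeed, $s_*\to0$ and $f(0)\to2\phi(1-\theta)-1-\theta$ as $\psi\to0$.

For $\theta=0$ and $\phi=1$, we have

$$f(s)=1-3\psi-s,\qquad g(1-3\psi)=(1-2\psi)(1-2\psi-3L^2\psi^2).$$

Membership in $\mathcal R$ means that $\psi<1/3$ and $g(1-3\psi)>0$, that is, $\psi<1/(1+\sqrt{1+3L^2})$. Together with Lemma 3 and Theorem 2, this proves the criterion stated in the introduction. For large $L$, the bound is asymptotic to $1/(\sqrt3L)$, the known threshold of the reflected gradient method on a rotation [22].

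## 4 General inertial Mann algorithm for Lipschitz demicontractive mappings

Lemma 6 also applies when there is no anchor.

**Theorem 4.** *Let $S\in\mathcal S(k,L)$ and assume* (C1)–(C3). *For arbitrary $x_{-1},x_0\in\mathcal H$, the sequence defined by* (2) *converges weakly to a fixed point of $S$, and*

$$\sum_n\big(\|x_n-x_{n-1}\|^2+\|z_n-Sz_n\|^2\big)<\infty .$$

*Proof.* Take $q\in\operatorname{Fix}(S)$ and apply Lemma 6 with $e_n=0$. The sequence $\{E_n\}$ is eventually nonnegative and nonincreasing, and $\sum\Delta_n^2<\infty$. By (14), $\{u_n\}$ is bounded and $E_n-\|u_n\|^2\to0$. Since $z_n-x_n\to0$, the sequence $\|x_n-q\|$ converges. By demiclosedness, all weak cluster points of $\{x_n\}$ are fixed points. Lemma 2 completes the proof. ∎

**Remark 2.** The weak convergence theorem of [10] assumes $k<1$, nondecreasing inertial parameters, bounded residuals and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$. Theorem 4 needs none of these. It does restrict the variation of $\psi_n$ through (C2), so we do not claim that it contains that theorem.

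**Example 3.** The mapping $Sx=(1+i)x$ on $\mathbb C$ is a $\sqrt2$-Lipschitz pseudo-contraction. Each Mann step multiplies $|x_n|$ by $\sqrt{1+\psi_n^2}$, so the Mann algorithm fails from every nonzero starting point. Take

$$\theta_n=0,\qquad\phi_n=1,\qquad\psi_n=\tfrac15+\tfrac1{20}\sin\sqrt n .$$

These parameters vary slowly but do not converge, and $\limsup\psi_n=1/4<1/(1+\sqrt7)$. By Example 2 and Theorems 1 and 4, algorithm (2) converges to $0$, and so does algorithm (3) under (H1).

## 5 Conclusions

For bounded, slowly varying parameters with $\inf\psi_n>0$, condition (H2) can be replaced by explicit inequalities on the cluster points of the parameters. The algorithm then converges strongly for $L$-Lipschitz $k$-demicontractive mappings with $I-S$ demiclosed at zero, and suitable parameters exist exactly when $k<(L+1)/(L-1)$. The criterion is necessary and sufficient when $k\ge1$ or the parameters are constant.

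Necessity refers to convergence for all weights satisfying (H1), so a particular weight sequence may tolerate more. For $k<1$, we have not decided the case of nonconstant sequences whose cluster points lie in $\mathcal R$ and include a point with $f(0)=0$.
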